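# Secrecy Against All Other Receivers in Generic Interference Channels: Alignment on Algebraic Curves and a Threshold at Four Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real $K$-user Gaussian interference channel with fixed, known, algebraically independent gains. Each message must be weakly secret from the pooled outputs of the other $K-1$ receivers, with no helpers and no common randomness. We prove that the sum secure degrees of freedom are at least $(\frac1{1+\pi}-o(1))K$ as $K\to\infty$. They equal $K/3$ for $K=2,3,4$ and are strictly smaller than $K/3$ for every $K\ge5$. The scheme aligns messages and jamming signals in Riemann–Roch spaces of an algebraic curve, at a rate that does not depend on the genus. The constant $\pi$ comes from a zero estimate on $GL_K$. The exact value for $K\ge5$ remains open.

## I. Introduction

Every receiver of a wireless network overhears messages meant for others. Wiretap coding [2], [3] protects these messages without computational assumptions, and interference alignment makes this protection efficient at high SNR. Koyluoglu et al. [4] showed that the sum secure degrees of freedom (s.s.d.f.) of the time- or frequency-selective interference channel grow linearly in the number of users. For almost all fixed gains, Xie and Ulukus found the exact value: $2/3$ for two users [5] and $K(K-1)/(2K-1)$ for $K$ users [6]. In these results each receiver eavesdrops alone.

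Babaheidarian, Salimi and Papadimitratos [1] proposed a lattice scheme in which each transmitter jams on behalf of one partner, and they claim an optimal s.s.d.f. of $1$. Their security analysis also treats one receiver at a time. Their Definition 1, however, conditions the equivocation of a message on the outputs of *all* other receivers together. We ask what this definition permits. Can every user match the two-user value $1/3$, and how much survives in a large network?

The coalition observes $K-1$ linear combinations of the $K$ inputs, so only one direction is hidden from it. Secrecy therefore requires alignment with respect to the inverse channel matrix, while decoding requires alignment with respect to the matrix itself. We reconcile the two by viewing the gains as rational functions on a curve. For generic gains, $1/3$ per user is possible exactly when $K\le4$, and $1/(1+\pi)-o(1)\approx0.2415$ per user is possible as $K\to\infty$.

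Several tools are borrowed. Our lattices use the monomial construction of [7], [8]. We use Hochman's theorem [9] in the manner of Stotz and Bölcskei [10]. Riemann–Roch spaces were used for alignment in private information retrieval in [11]. The upper bound $K/3$ adapts the converse of [5], and sumset inequalities were used for a strict converse, with rational gains, in [14].

Section II gives the model and Section III the results. Section IV describes the scheme, Section V finds curves for large $K$, Section VI proves the converse, and Section VII concludes.

## II. Problem Statement

There are $K\ge2$ users. Over $N$ channel uses, receiver $i$ observes
$$\mathbf y_i=\mathbf s_i+\mathbf z_i,\qquad \mathbf s_i=\sum_k h_{ik}\mathbf X_k,$$
where all noise samples are independent standard Gaussians. The first index of a gain denotes the receiver. The real matrix $\mathbf H=(h_{ik})$ is fixed and known to everyone. We call it *generic* if its entries are algebraically independent over $\mathbb Q$, which holds for almost every matrix. We write $\mathbf G=\mathbf H^{-1}=(g_{kj})$.

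Transmitter $k$ maps a uniform message $W_k$ of rate $R_k$ and its private randomness to $\mathbf X_k$, with $\|\mathbf X_k\|^2\le NP$. All messages and private random variables are independent. The subscript $-j$ means all indices except $j$.

**Definition 1 ([1]).** A rate tuple is achievable if, for every $\epsilon>0$ and all large $N$, some code satisfies
$$\Pr(\hat W_j\ne W_j)<\epsilon,\qquad I(W_j;\mathbf y_{-j})\le N\epsilon\qquad\text{for all }j,$$
where $\hat W_j$ is decoded from $\mathbf y_j$.

Let $C_\Sigma(P)$ be the supremum of achievable sum rates. The s.s.d.f. is $D_\Sigma=\limsup_{P\to\infty}C_\Sigma(P)/(\frac12\log P)$. Logarithms are binary.

## III. Main Results

**Theorem 1.** There is a sequence $\epsilon_K\to0$ such that every generic $K$-user channel satisfies
$$D_\Sigma\ge\Big(\frac1{1+\pi}-\epsilon_K\Big)K .$$
This bound is achieved with equal rates.

**Theorem 2.** For every generic channel, $D_\Sigma=K/3$ if $2\le K\le4$, and $D_\Sigma<K/3$ if $K\ge5$.

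The case $K=2$ is due to [5] for almost all gains. For fixed generic gains, the theorems show that $1$ is not an upper bound even under Definition 1: the s.s.d.f. is $4/3$ for four users and is unbounded in $K$.

We now state the three steps behind Theorem 1. For a nonzero tuple $f$ of rational functions on a smooth projective curve, put $[f]=-\min_i\operatorname{div}f_i$. The degree of this divisor is nonnegative, and it is unchanged when $f$ is multiplied by a nonzero function.

**Definition 2.** A *$(p,q,m)$-curve* is a smooth irreducible complex projective curve together with a $K\times K$ matrix $\mathbf H$ of rational functions on it. The entries must be algebraically independent over $\mathbb Q$, and for every $j$:

1. $A_j=[\text{row }j\text{ of }\mathbf H]$ has degree at most $p$;
2. $B_j=[\text{column }j\text{ of }\mathbf H^{-1}]$ has degree at most $q$;
3. the functions in $w_j=(h_{jk}g_{lj})_{k\ne j,\ 1\le l\le K}$ have at least $m\ge1$ common zeros, counted with multiplicity.

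**Proposition 1.** If a $(p,q,m)$-curve exists, then on every generic $K$-user channel all users simultaneously achieve $m/(m+p+q)$ secure degrees of freedom.

Let $Z_j=\{\mathbf H\in GL_K(\mathbb C):h_{jk}=0\text{ for all }k\ne j\}$. A nonzero regular function $F$ on $GL_K(\mathbb C)$ has *type $(a,\nu)$*, where $a>0$, if
$$|F(\mathbf H)|\le \text{const}\cdot(\|\mathbf H\|\,\|\mathbf H^{-1}\|)^a$$
and $F$ vanishes to order at least $\nu$ at every point of every $Z_j$. Let $\tau_K$ be the supremum of $K\nu/a$ over all types that occur.

**Proposition 2.** For each rational $\tau>\tau_K$ there is a $(p,q,m)$-curve with $p+q<\tau m$.

**Proposition 3.** $\limsup_{K\to\infty}\tau_K\le\pi$.

Propositions 1 and 2 give $D_\Sigma\ge K/(1+\tau_K)$, so Theorem 1 follows from Proposition 3. Auxiliary notation below is local to each proof.

## IV. Achievability Scheme

Subsections A–D prove Proposition 1.

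### A. Codebook construction

Let the curve have genus $\gamma$, and let $L(\cdot)$ denote Riemann–Roch spaces. Choose an effective divisor $T_j$ of degree $m$ consisting of common zeros of $w_j$. With $A_j'=[(h_{jk})_{k\ne j}]$, we have $A_j'+B_j\le-T_j$ on the support of $T_j$.

A general divisor class of degree at least $\gamma-1$ is nonspecial. Hence there is a divisor $D$ of degree $\gamma-1+q+m$ for which all of $D-B_j-T_j$, $D-B_j$ and $D+A_j$ are nonspecial. Let $U_j$ be a complement of $L(D-B_j-T_j)$ in $L(D-B_j)$, and put $Y_i=L(D+A_i)$ and $I_i=L(D+A_i')$. By Riemann–Roch,
$$\dim U_j=m,\qquad \dim Y_i\le m+p+q .$$
The genus has cancelled. Moreover,
$$h_{ik}g_{kj}U_j\subseteq Y_i,\qquad h_{ik}g_{kj}U_j\subseteq I_i\ \ (k\ne i),\qquad U_i\cap I_i=0. \tag{1}$$
The last property holds because $L(D-B_i)\cap I_i\subseteq L(D-B_i-T_i)$.

Fix bases of the spaces $U_j$ and $Y_i$, and write the multiplication maps $h_{ik}g_{kj}:U_j\to Y_i$ as complex matrices. Let $\Gamma_t$ be the additive group generated by the monomials of degree at most $t$ in their entries. Its rank $\rho_t$ grows at most polynomially. Given $\eta>0$, we may therefore fix $t$ with $\rho_{t+1}\le(1+\eta)\rho_t$. The elements of $U_j$ with coordinates in $\Gamma_t$ form a group $\mathcal L_j\cong\mathbb Z^{m\rho_t}$.

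### B. Encoding

Let the $u_{kj}\in\mathcal L_j$ be independent and uniform on the box $\{1,\dots,Q\}^{m\rho_t}$. Transmitter $k$ uses $u_{kk}$ for its message and $u_{kj}$, $j\ne k$, to jam on behalf of user $j$. It forms $x_k=\sum_jg_{kj}u_{kj}$. Since $\mathbf{HG}=I$,
$$s_i:=\sum_kh_{ik}x_k=u_{ii}+\sum_{k\ne i}\sum_jh_{ik}g_{kj}(u_{kj}-u_{ij}). \tag{2}$$
By (1), $s_i$ determines $u_{ii}$. The coordinates of $s_i$ lie in $\Gamma_{t+1}$ and have integer coefficients $O(Q)$. Thus
$$\Xi:=\max_iH(s_i)\le(m+p+q)\rho_{t+1}\log Q+O(1).$$

These symbols are functions on the curve, and we now turn them into real numbers. Algebraic independence identifies the field $\mathbb Q(\mathbf H)$ on the curve with the field generated by the actual gains. The groups $\mathcal L_j$ span a finite-dimensional space over this countable field, while $\mathbb R$ has infinite dimension over it. Embed that space linearly in $\mathbb R$. This preserves (2) and all entropies.

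We use the following consequence of Hochman's theorem [9, Thm. 1.8], stated in [10, Thm. 2]. If $s^{(l)}$ are i.i.d. copies of a finitely valued real variable $s$, then for almost every $r\in(0,1)$ the sum $\sum_{l\ge0}r^ls^{(l)}$ has information dimension $\min\{1,H(s)/\log(1/r)\}$.

Choose $r$ so that this holds for every $s_i$ and $\Xi\le\log(1/r)\le\Xi+1$. In one channel use, transmitter $k$ superposes $M=\lfloor\log\sqrt P/\log(1/r)\rfloor$ independent layers:
$$X_k=c\sqrt P\sum_{l=0}^{M-1}r^lx_k^{(l)} .$$
The constant $c>0$ is independent of $P$ and ensures $|X_k|\le\sqrt P$. Put $V_j=(u_{jj}^{(l)})_{l<M}$.

### C. Decoding

Let $\hat s=\lfloor r^{-M}\sum_{l<M}r^ls_j^{(l)}\rfloor$. Extending the sum to infinity changes $\hat s$ by $O(1)$. The dimension formula therefore gives $H(\hat s)=MH(s_j)-o(M)$, so $H((s_j^{(l)})_{l<M}\mid\hat s)=o(M)$.

Since $\sqrt P\,r^M\ge1$, the channel output $y_j$ satisfies $H(\hat s\mid y_j)=O(1)$. Hence
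$$I(V_j;y_j)\ge Mm\rho_t\log Q-o(M).$$

### D. Analysis of security

By (2), $s_{-j}$ depends on $(u_{kj})_k$ only through the $K-1$ differences $u_{kj}-u_{jj}$. Each coordinate of a difference takes fewer than $2Q$ values. Given $u_{jj}$, these coordinates are independent and uniform on $Q$ values. Therefore
$$I(V_j;y_{-j},V_{-j})\le Mm\rho_t(K-1).$$

Each user now applies an i.i.d. random wiretap code [3] over the alphabet of $V_j$ and draws its jamming symbols afresh. Averaged over the other codebooks, the channel to receiver $j$ is memoryless. Revealing the other users' codewords to the coalition makes its channel memoryless too.

The expected error probability and leakage rate thus vanish at every rate below $I(V_j;y_j)-I(V_j;y_{-j},V_{-j})$. Summing these expectations over $j$ gives codebooks that work for all users at once. Each user obtains at least
$$\frac{m\rho_t(\log Q-K)}{\Xi+1}$$
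secure degrees of freedom. Letting $Q\to\infty$ and then $\eta\to0$ proves Proposition 1. ∎

### E. Achievability in Theorem 2

For diagonal matrices $B,C,D,E$, consider the equation
$$\mathbf HE\mathbf G+B\mathbf G+\mathbf HC=D. \tag{3}$$
Put $c_i=C_{ii}$, $d_i=D_{ii}-h_{ii}c_i$ and $e_i=E_{ii}+h_{ii}c_i$. Multiplying (3) on the right by $\mathbf H$ shows that it is equivalent to
$$\sum_{k\ne i,j}h_{ik}c_kh_{kj}=h_{ij}(d_i-e_j)\qquad(i\ne j), \tag{4}$$
$$B_{ii}=c_ih_{ii}^2+(d_i-e_i)h_{ii}-\sum_{k\ne i}h_{ik}c_kh_{ki}. \tag{5}$$

Let $\mathbf H$ be generic, and let $m_{ij}$ be the left side of (4) divided by $h_{ij}$. Given $c$, system (4) is solvable exactly when the alternating sums of the $m_{ij}$ vanish on the cycles of the bipartite graph with edges $(i,j)$, $i\ne j$. For $K\le4$ this can be arranged with all $c_i\ne0$.

- **$K=2$.** There are no cycles. Take $c=(1,1)$.
- **$K=3$.** There is one cycle, and its condition reduces to
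$$\frac{c_1}{h_{23}h_{32}}+\frac{c_2}{h_{13}h_{31}}+\frac{c_3}{h_{12}h_{21}}=0.$$
Take $c=(h_{23}h_{32},\,h_{13}h_{31},\,-2h_{12}h_{21})$.
- **$K=4$.** The graph is a cube, so it suffices to check its faces. Put $\langle ijk\rangle=h_{ij}h_{jk}h_{ki}-h_{ik}h_{kj}h_{ji}$ and $c=(\langle234\rangle,-\langle134\rangle,\langle124\rangle,-\langle123\rangle)$. The face sum $m_{13}+m_{24}-m_{14}-m_{23}$ equals $(h_{14}h_{23}-h_{13}h_{24})/(h_{13}h_{14}h_{23}h_{24})$ times
$$c_1h_{21}h_{13}h_{14}+c_2h_{12}h_{23}h_{24}+c_3h_{34}h_{13}h_{23}+c_4h_{43}h_{14}h_{24}.$$
The eight monomials here cancel in pairs. Relabeling the users changes $c$ only by a common sign, so every face sum vanishes.

In each case $c,d,e$ can be taken rational in the off-diagonal gains. Then (5) and genericity give $B_{ii}\ne0$.

On the projective line, define $\mathbf H(t)=\mathbf H+tB(I+tE)^{-1}$. Its entries are algebraically independent over $\mathbb Q$, as seen at $t=0$. By (3),
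$$\mathbf H(t)\big[(I+tE)\mathbf G+tC\big]=I+tD+t^2BC(I+tE)^{-1}.$$
The right side is diagonal. Hence the rows of $\mathbf H(t)$ and the columns of its inverse have degree at most one. Since $B_{jj}C_{jj}\ne0$, all functions in $w_j$ vanish at $t=-1/E_{jj}$, or at infinity if $E_{jj}=0$. This is a $(1,1,1)$-curve, so $D_\Sigma\ge K/3$. ∎

## V. Curves for a Large Number of Users

### A. Proof of Proposition 2

We use the theorem of Boucksom, Demailly, Păun and Peternell [12, Thm. 2.2]. If a divisor on a smooth complex projective variety is not pseudo-effective, then its pullback to some birational model has negative degree on a curve cut out by very ample divisors.

Regard $(\mathbb P^{K-1})^K$ as the space of rows of $\mathbf H$ up to scale, and normalize $h_{ii}=1$. The columns of $\mathbf G$ and the tuples $w_j$ and $(1,w_j)$ define rational maps to projective spaces. Let $X$ be the normalization of the closure of their joint graph.

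On $X$, each of these tuples $f$, and each row, generates an invertible fractional ideal $\mathcal O([f])$. This defines Cartier divisors $A_j$, $B_j$ and $T_j=[(1,w_j)]-[w_j]$. On a curve, $T_j$ restricts to the divisor of common zeros of $w_j$. Put $S=\sum_j(A_j+B_j)$ and $T=\sum_jT_j$. The divisor $S$ is big, because $\sum A_j$ is the birational pullback of an ample divisor and each $B_j$ is base-point-free.

Suppose that $S-\tau T$ is pseudo-effective. Then $S-\tau'T$ is big for rational $\tau'\in(\tau_K,\tau)$. So some $nS-\nu T$ with $\nu=\tau'n>0$ has a nonzero section $F$. By compactness of $X$,
$$|F|\le\text{const}\cdot\prod_j\big(\|\text{row}_j\mathbf H\|\,\|\text{col}_j\mathbf G\|\big)^n\min(1,\|w_j\|)^\nu .$$
The right side is invariant under row scaling. Thus $F$, as a rational function on $GL_K$, is locally bounded and hence regular. As $w_j$ vanishes on $Z_j$, the function $F$ has type $(nK,\nu)$. This contradicts $\tau'>\tau_K$, so $S-\tau T$ is not pseudo-effective.

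Permutations of the users act on $X$ and fix $S-\tau T$, so a multiple of this divisor descends to the quotient. Apply [12] to a resolution of the quotient. We obtain very ample linear systems on a model $\bar X$ that cut out curves of negative degree.

Pull these systems back to the normalization of $\bar X$ in $\mathbb C(X)$, which is finite over $\bar X$ and maps to $X$. By Bertini's theorem, very general members cut out a reduced irreducible curve. It is invariant under permutations of the users. It is contained in none of the countably many hypersurfaces given by rational polynomial relations among the off-diagonal entries.

On its normalization, invariance makes the degrees $p,q,m$ of $A_j,B_j,T_j$ independent of $j$. Negativity gives $p+q<\tau m$. Finally, multiply the rows by complex constants that are algebraically independent over $\mathbb Q(\mathbf H)$. All $K^2$ entries are now algebraically independent, and $p,q,m$ are unchanged. ∎

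### B. An extreme coefficient

The rest of this section proves Proposition 3. Let $F$ have type $(a,\nu)$. For $u,v\in GL_K$ and diagonal $t$, expand
$$F(utv)=\sum_{\lambda\in\mathbb Z^K}\varphi_\lambda(u,v)\,t^\lambda .$$
The exponents that occur form a finite permutation-invariant set. Let $\lambda$ be the lexicographically largest, so that $\lambda_1\ge\dots\ge\lambda_K$. Put $\varphi=\varphi_\lambda$ and $\Lambda_r=\lambda_1+\dots+\lambda_r$.

Cauchy's estimate and the growth bound give $\Lambda_K=0$ and $\Lambda_r\le a$. Hence
$$\sum_i|\lambda_i|\le2a,\qquad|\lambda_i|\le\frac a{\min(i,K+1-i)}. \tag{6}$$

For suitable integers $c_1\gg\dots\gg c_K$ we have $\varphi(u,v)=\lim_{z\to\infty}z^{-\langle c,\lambda\rangle}F(uz^cv)$, where $z^c=\operatorname{diag}(z^{c_i})$. The convergence is locally uniform. If $T$ is upper triangular and $T'$ is lower triangular, then $z^{-c}Tz^c$ and $z^cT'z^{-c}$ tend to their diagonal parts. Therefore, for invertible $T,T'$,
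$$\varphi(uT,T'v)=\varphi(u,v)\prod_i(T_{ii}T'_{ii})^{\lambda_i}. \tag{7}$$

Let $e_1,\dots,e_K$ be the standard basis. We claim that $\varphi$ vanishes to order at least $\nu$ on
$$S_{j,r}=\{(u,v):u_{j1}=\dots=u_{jr}=0,\ e_j^{\mathsf T}\in\text{span of the first }r\text{ rows of }v\}.$$
Suppose first that row $j$ of $u$ is $e_i^{\mathsf T}$ and row $i$ of $v$ is $e_j^{\mathsf T}$. Then $utv\in Z_j$ for all $t$, so $\varphi$ vanishes to order at least $\nu$ at $(u,v)$.

Now take any point of $S_{j,r}$. Some $T'v$ has row $i$ equal to $e_j^{\mathsf T}$, with $i\le r$. After perturbing $u_{ji}$ to a nonzero value, some $uT$ has row $j$ equal to $e_i^{\mathsf T}$. The claim follows from (7), because vanishing to order at least $\nu$ is a closed condition.

**Lemma 1.** Let $u,v$ be unitary, let $\Pi,\Pi'$ be orthogonal projections of rank $r$, and write $z^\Pi=I+(z-1)\Pi$. The Laurent polynomials $\varphi(uz^\Pi,v)$ and $\varphi(u,z^{\Pi'}v)$ have degree at most $\Lambda_r$. If $\Pi u^*e_j=0$ and $\Pi've_j=ve_j$, then $\varphi(uz^\Pi,z^{\Pi'}v)$ has degree at most $2\Lambda_r-\nu$.

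*Proof.* Write $\Pi=w\Pi_0w^*$ and $\Pi'=w'^*\Pi_0w'$, where $w,w'$ are unitary and $\Pi_0$ projects on the first $r$ coordinates. We bound the degree of $\varphi(uwz^{\Pi_0}x,\,x'z^{\Pi_0}w'v)$ for all invertible $x,x'$.

By continuity of the coefficients, we may assume $x=nT$ and $x'=T'n'$, with $n$ lower and $n'$ upper unitriangular. By (7), the function is then a constant times
$$z^{2\Lambda_r}\,\varphi\big(uw\,z^{\Pi_0}nz^{-\Pi_0},\ z^{-\Pi_0}n'z^{\Pi_0}\,w'v\big).$$
As $z\to\infty$, the two conjugated matrices approach block-diagonal limits at speed $O(1/z)$. Under the hypotheses on $\Pi,\Pi'$, the limiting argument lies in $S_{j,r}$. The last factor is therefore $O(|z|^{-\nu})$. The one-sided bounds follow in the same way, using only that this factor is bounded. ∎

### C. Averaging over unitary frames

Let $u,v$ be independent Haar unitary matrices. For Hermitian $\Theta,\Theta'$, define
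$$\mathcal D(\Theta,\Theta')=\frac d{ds}\Big|_{s=0}\ln|\varphi(ue^{s\Theta},e^{s\Theta'}v)| .$$
This random real-linear functional is integrable. Indeed, $d\varphi/\varphi$ is locally integrable on $GL_K^2$, and (7) with the QR decomposition transfers this to the unitary groups. For diagonal arguments, (7) gives
$$\mathcal D(\Theta,\Theta')=\sum_i\lambda_i(\Theta_{ii}+\Theta'_{ii}). \tag{8}$$

Let $\mathcal D_j$ be the conditional expectation of $\mathcal D$ given the lines spanned by $x=u^*e_j$ and $x'=ve_j$. If $\Pi,\Pi'$ preserve these lines, the conditional law is invariant under $(u,v)\mapsto(uz^\Pi,z^{\Pi'}v)$ for $|z|=1$.

Along such a circle, $\mathcal D(\Pi,\Pi')=\operatorname{Re}(zf'/f)$ with $f(z)=\varphi(uz^\Pi,z^{\Pi'}v)$. The mean of this quantity is at most $\deg f$. For line-preserving projections of rank $r$, Lemma 1 thus gives $\mathcal D_j(\Pi,0)\le\Lambda_r$ and $\mathcal D_j(0,\Pi')\le\Lambda_r$. It also gives $\mathcal D_j(\Pi,\Pi')\le2\Lambda_r-\nu$ when $\Pi x=0$ and $\Pi'x'=x'$.

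Now suppose $\Theta x=\Theta'x'=0$, and let $\vartheta,\vartheta'$ list the eigenvalues in nonincreasing order. Write $\Theta=\vartheta_KI+\sum_{i<K}(\vartheta_i-\vartheta_{i+1})\Pi_i$ with spectral projections $\Pi_i$, and likewise for $\Theta'$. Applying the preceding bounds term by term gives, for any fixed $r$,
$$\mathcal D_j(\Theta,\Theta')\le\langle\lambda,\vartheta+\vartheta'\rangle-\nu\gamma. \tag{9}$$
Here $\gamma=\min(\vartheta_r-\vartheta_{r+1},\vartheta'_r-\vartheta'_{r+1})$ if $\vartheta_{r+1}\ge0\ge\vartheta'_r$, and $\gamma=0$ otherwise.

We next choose matrices whose sum over $j$ is diagonal. Fix $b>2$. Split $\{1,\dots,K\}$ into $b$ consecutive blocks whose sizes $n_\beta$ differ by at most one. Let $E_\beta$ project on block $\beta$, let $\beta(i)$ be the block containing $i$, and put $x_\beta=E_\beta x$. For a real symmetric $b\times b$ matrix $C$, define
$$\Theta_C(x)=b\sum_{\alpha,\beta}C_{\alpha\beta}\big(x_\alpha x_\beta^*-\|x_\beta\|^2E_\alpha\big).$$
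This matrix is Hermitian and annihilates $x$. Its sum over any orthonormal basis is the same diagonal matrix, namely $K\,\mathbb E\Theta_C(x)$ for a uniform unit vector $x$.

Use $\Theta_C(x)$ and $\Theta_{C'}(x')$ in (9), take expectations, and average over $j$. By (8),
$$\nu\,\mathbb E\gamma\le\Delta(C)+\Delta(C'),\qquad\Delta(C):=\mathbb E\sum_i\lambda_i\big(\vartheta_i-\Theta_C(x)_{ii}\big), \tag{10}$$
where $\vartheta$ is the spectrum of $\Theta_C(x)$.

### D. The limit of many users

Suppose that $K\nu/a\ge\kappa>0$ along a sequence $K\to\infty$. We must show that $\kappa\le\pi$. By (6), we can pass to a subsequence on which $\frac ba\sum_{\beta(i)=\beta}\lambda_i$ converges to a number $\ell_\beta$ for each $\beta$. Then
$$\ell_1\ge\dots\ge\ell_b,\qquad\sum_\beta\ell_\beta=0,\qquad\frac1b\sum_\beta|\ell_\beta|\le2. \tag{11}$$
Write $\ell=\operatorname{diag}(\ell_\beta)$. Let $I_m$ project on the first $m$ coordinates of $\mathbb R^b$, and let $\mathbf 1$ be the all-ones vector.

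**Lemma 2.** Let $1\le m<b$, and let $Q,Q'$ be real orthogonal projections of rank $m$ with $Q\mathbf 1=0$ and $Q'\mathbf 1=\mathbf 1$. Then $\kappa\le\operatorname{tr}\ell(2I_m-Q-Q')$.

*Proof.* Fix a small $\epsilon>0$. Choose $\delta_1>\dots>\delta_b$, the first $m$ in $(1,1+\epsilon)$ and the rest in $(-\epsilon,0)$. Take $C=Q-\operatorname{diag}\delta$, $C'=Q'-\operatorname{diag}\delta$ and $r=n_1+\dots+n_m$.

Put $s_\beta=\sqrt b\|x_\beta\|$ and $d_\alpha=-\sum_\beta C_{\alpha\beta}s_\beta^2$. The spectrum of $\Theta_C(x)$ consists of each $d_\beta$ with multiplicity $n_\beta-1$, together with the spectrum of the $b\times b$ matrix
$$\operatorname{diag}d+(s_\alpha C_{\alpha\beta}s_\beta)_{\alpha,\beta}.$$
At $s=\mathbf 1$ we have $d=\delta$, and this matrix is $Q$.

Hence, in a neighborhood of $\mathbf 1$ that does not depend on $K$, the spectrum is ordered as follows. First come the copies of $d_1>\dots>d_m$, then $m$ eigenvalues near $1$, then $b-m$ eigenvalues near $0$, and finally the copies of $d_{m+1}>\dots>d_b$.

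In this neighborhood $\vartheta_i-d_{\beta(i)}=O(\epsilon)$, and the difference is zero unless $i$ is within $b$ places of a boundary between two blocks. At those indices, (6) gives $|\lambda_i|=O_b(a/K)$.

The vector $(\|x_\beta\|^2)$ is Dirichlet with parameters $(n_\beta)$, so $s$ leaves the neighborhood with probability exponentially small in $K$. On that event $\sum_i\lambda_i(\vartheta_i-d_{\beta(i)})=O_b(a)$. Finally, $\Theta_C(x)_{ii}-d_{\beta(i)}$ has mean $bC_{\beta(i)\beta(i)}/K$. Together these facts give
$$\frac Ka\Delta(C)=\operatorname{tr}\ell(I_m-Q)+O_b(\epsilon)+o(1).$$

For $C'$, at $s=\mathbf 1$ we have $d=\delta-\mathbf 1$ and the $b\times b$ matrix is $Q'-I$. The same description therefore holds with all eigenvalues shifted by $-1$, and so does the formula, with $Q'$ in place of $Q$.

Both $\Theta_C(x)$ and $\Theta_{C'}(x')$ have the eigenvalue $0$. In the two neighborhoods this forces $\vartheta_{r+1}\ge0\ge\vartheta'_r$, and both gaps at $r$ are $1-O(\epsilon)$. Thus $\mathbb E\gamma\ge1-O(\epsilon)-o(1)$. Substitute in (10), let $K\to\infty$, and then let $\epsilon\to0$. ∎

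### E. Comparison with the arcsine law

Let $\mu_1\ge\dots\ge\mu_{b-1}$ be the eigenvalues of the compression of $\ell$ to $\mathbf 1^\perp$. They interlace the $\ell_\beta$, sum to zero, and satisfy
$$R(z):=\frac1b\sum_\beta\frac1{z-\ell_\beta}=\frac{\prod_\beta(z-\mu_\beta)}{\prod_\beta(z-\ell_\beta)}. \tag{12}$$
Define $\omega(y)=\sum_\beta|y-\ell_\beta|-\sum_\beta|y-\mu_\beta|$. This function is 1-Lipschitz and equals $|y|$ for large $|y|$, so $\omega(y)\ge|y|$ everywhere.

In Lemma 2, let $Q$ project on the top $m$ eigenvectors of the compression, and let $Q'$ project on the top $m-1$ together with $\mathbf 1$. This gives
$$\kappa\le2\sum_{\beta\le m}(\ell_\beta-\mu_\beta)+\mu_m=\omega(\mu_m).$$

Put $\eta=(\kappa+4)/\sqrt{b/2-1}$, with $b$ so large that $\eta<\kappa$. We claim that $\omega\ge\kappa-\eta$. The minimum of $\omega$ occurs at some $\ell_i$. The claim is clear if $|\ell_i|\ge\kappa$, or if some $\mu_m$ lies within $\eta$ of $\ell_i$.

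Otherwise, $R$ has no zero and no other pole in $[\ell_i-\eta,\ell_i+\eta]$. By (11), at least $b/2$ of the $\ell_\beta$ have modulus at most $4$. Therefore
$$0<bR(\ell_i+\eta)-bR(\ell_i-\eta)=\frac2\eta-\sum_{\beta\ne i}\frac{2\eta}{(\ell_i-\ell_\beta)^2-\eta^2}\le\frac2\eta-\frac{2\eta(b/2-1)}{(\kappa+4)^2}=0.$$
This contradiction proves the claim. Hence $\omega\ge\omega_0$, where $\omega_0(y)=\max(|y|,\kappa-\eta)$.

We now use Kerov's transition measures [13]. For every 1-Lipschitz function $\tilde\omega$ that equals $|y|$ outside $[-L,L]$, there is a unique probability measure $\sigma$ on $[-L,L]$ with
$$\int\frac{d\sigma(x)}{z-x}=\frac1z\exp\int\frac{\tilde\omega(y)-|y|}{2(z-y)^2}\,dy\qquad(|z|>L).$$
Let $\sigma_t$ correspond to $(1-t)\omega_0+t\omega$. Integrating by parts twice and using (12) shows that $\sigma_1=\frac1b\sum\delta_{\ell_\beta}$. In the same way, $\sigma_0$ has transform $(z^2-(\kappa-\eta)^2)^{-1/2}$, so it is the arcsine law of radius $\kappa-\eta$.

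Differentiate the identity in $t$ and compare powers of $1/z$. For every polynomial $f$, this gives
$$\frac d{dt}\int f\,d\sigma_t=\frac12\iint f[x,y,y]\,(\omega-\omega_0)(y)\,dy\,d\sigma_t(x),$$
where $f[x,y,y]$ is the second divided difference. The right side is nonnegative if $f$ is convex on $[-L,L]$. Approximating $|x|$ by its convex Bernstein polynomials and using (11), we get
$$2\ge\int|x|\,d\sigma_1\ge\int|x|\,d\sigma_0=\frac2\pi(\kappa-\eta).$$
Letting $b\to\infty$ gives $\kappa\le\pi$. This proves Proposition 3 and Theorem 1. ∎

## VI. Converse

### A. The upper bound

Take a sequence of codes with $P\to\infty$, vanishing error probabilities and leakage rates, and $R_j/(\frac12\log P)\to d_j$, where $\sum_jd_j=D_\Sigma$.

Consider any finite tuple of messages and fixed linear combinations of codewords, where independent copies of the pairs $(W_k,\mathbf X_k)$ are allowed. Let $\mathsf h(\cdot)$ be the limit of $H(\lfloor\cdot\rfloor)/(\frac N2\log P)$ along a fixed nonprincipal ultrafilter.

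The function $\mathsf h$ obeys the Shannon inequalities and is additive on independent tuples. Rounding costs only $O(N)$ bits. Hence a linear combination has zero conditional entropy given its terms, and nonzero scaling preserves entropy. A single linear combination has $\mathsf h\le1$.

Both $I(W_j;\mathbf y_j\mid\lfloor\mathbf s_j\rfloor)$ and $H(\lfloor\mathbf s_i\rfloor\mid\mathbf y_i)$ are $O(N)$. Reliability and secrecy therefore give $\mathsf h(W_j|\mathbf s_j)=0$ and $\mathsf h(W_j|\mathbf s_{-j})=d_j$. Independence of the users then gives $\mathsf h(W_j|\mathbf X_j)=0$.

Let $k\ne j$. Since $\mathbf X_k=\sum_ig_{ki}\mathbf s_i$ and $g_{kj}\ne0$,
$$d_j\le\mathsf h(\mathbf s_j|\mathbf s_{-j})=\mathsf h(\mathbf X_k|\mathbf s_{-j})\le\mathsf h(\mathbf X_k|W_k)=\mathsf h(\mathbf X_k)-d_k. \tag{13}$$
Decodability gives
$$d_j\le1-\mathsf h\Big(\sum_{l\ne j}h_{jl}\mathbf X_l\Big)\le1-\mathsf h(\mathbf X_k). \tag{14}$$
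Thus $2d_j+d_k\le1$, and $D_\Sigma\le K/3$.

Assume from now on that $K\ge5$ and $D_\Sigma=K/3$. Then every $d_j$ equals $1/3$, and equality holds throughout (13) and (14). We derive a contradiction.

### B. Absorption of signals

A *signal* is a linear combination of independent copies of codewords, with some of their messages revealed. Write $\mathsf h[A]$ for its entropy given those messages, and $A\oplus B$ for the sum of independent copies. Put
$$\iota(A,B)=\mathsf h[A\oplus B]-\mathsf h[B]\ge0.$$
This is the normalized conditional mutual information between $A$ and $A\oplus B$. Data processing gives $\iota(A,B\oplus C)\le\iota(A,B)$, and consequently
$$\iota(A,C)\le\iota(A,B)+\iota(B,C),\qquad\iota(A\oplus B,C)\le\iota(A,C)+\iota(B,C). \tag{15}$$

Write $A\preceq B$ if $\iota(A,B)=0$, and $A\sim B$ if also $B\preceq A$. These relations are transitive and invariant under a common nonzero scaling. If $\mathsf h[A]=\mathsf h[B]$, then $A\preceq B$ implies $A\sim B$. Let $M(A,B)=\{c\in\mathbb R:cA\preceq B\}$.

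**Lemma 3.** Suppose $V\preceq V$. Then $M(A,V)$ is an additive group for every $A$, and $M(V,V)$ is a field. If also $J\preceq J$ and $J\preceq V$, then $M(J,V)$ contains the field generated by $M(V,V)$ and $M(J,J)$.

*Proof.* Let $c,c'\in M(A,V)$, and let $V',V''$ be independent copies of $V$. The observations $cA+V'$ and $c'A+V''$ are independent given $A$, and each carries zero normalized information about $A$. So does their sum. Hence $(c+c')A\preceq V\oplus V\preceq V$.

The entropic Ruzsa triangle inequality [15] follows from submodularity alone, so it applies to $\mathsf h$. It gives
$$\mathsf h[V\oplus(-cA)]+\mathsf h[V]\le\mathsf h[V\oplus V]+\mathsf h[V\oplus cA]=2\mathsf h[V].$$
Thus $-c\in M(A,V)$. The set $M(V,V)$ is closed under products by transitivity, and under inverses because $\mathsf h[cV]=\mathsf h[V]$.

For the last statement, transitivity and additivity show that $M(J,V)$ contains the ring $\mathcal R$ generated by the two fields. Every signal $C=c_1J\oplus\dots\oplus c_nJ$ with $c_i\in\mathcal R$ then satisfies $C\preceq V$. Choose one whose entropy is within $\epsilon$ of the supremum over all such signals. For $c,c'\in\mathcal R$ with $c\ne0$,
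$$\iota\big((c'/c)J,C\big)=\mathsf h[c'J\oplus cC]-\mathsf h[C]\le\epsilon.$$
By (15), $\iota((c'/c)J,V)\le\epsilon$. Since $\epsilon$ is arbitrary, $c'/c\in M(J,V)$. ∎

Let $V_k$ be the signal $\mathbf X_k$ with nothing revealed, and let $J_k$ be $\mathbf X_k$ with $W_k$ revealed. Their entropies are $2/3$ and $1/3$. Equality in (14) gives
$$h_{ik}V_k\sim h_{il}V_l\qquad(i,k,l\text{ distinct}). \tag{16}$$

For $k\ne j$ and $l\ne k$, the difference $\Delta=\mathbf X_l/g_{lj}-\mathbf X_k/g_{kj}$ is a linear function of $\mathbf s_{-j}$. By (13), $\mathsf h(\mathbf X_k|\Delta,W_{-j})\ge1/3$. The chain rule then gives $\mathsf h(\Delta|W_{-j})\le\mathsf h(\mathbf X_l|W_{-j})$. Therefore
$$-J_k/g_{kj}\sim J_l/g_{lj}\quad(l\ne j),\qquad -J_k/g_{kj}\preceq V_j/g_{jj}. \tag{17}$$

### C. Rigidity for five or more users

**Lemma 4.** If $K\ge5$ and $\mathbf H$ is generic, every diagonal solution of (3) has $B=C=0$ and $E$ scalar. This remains true after scaling the rows and columns of $\mathbf H$ by nonzero numbers.

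*Proof.* By (5), it suffices to show that (4) forces $c=0$ and all $d_i,e_j$ to be equal. This is a maximal-rank condition on (4), and it is invariant under scaling. So one rational example suffices.

Take indices modulo $K$, put $h_{i,i+1}=h_{i,i+2}=1$, and let the other off-diagonal entries be zero. Since $K\ge5$, equation $(i,i+4)$ reads $c_{i+2}=0$. The remaining equations give $d_i=e_{i+1}=e_{i+2}$ for all $i$. ∎

By (16), we can rescale the inputs so that $V_k\sim V:=V_1$ for all $k$. In particular $V\preceq V$. Using (16) again, rescale the outputs so that all off-diagonal gains lie in the field $\mathbb F=M(V,V)$. Relations (16) and (17) hold for the rescaled matrices.

Put $J=-(g_{11}/g_{21})J_2$. By (17), $J\preceq V$, $J\preceq J$, and $J_k\sim t_kJ$ for some $t_k\ne0$. With $\mathbb F'=M(J,J)$, relation (17) also gives nonzero numbers $\theta_j$ such that
$$g_{kj}=t_ka_{kj}\theta_j,\qquad a_{kj}\in\mathbb F'\qquad(k\ne j).$$

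Let $\mathbb K$ be the field generated by $\mathbb F$ and $\mathbb F'$. Consider the linear system
$$x_ia_{ij}+h_{ij}y_j+\sum_{k\ne i,j}h_{ik}z_ka_{kj}=0\qquad(i\ne j),$$
whose coefficients lie in $\mathbb K$. Make the invertible substitution
$$z_k=E_{kk}t_k,\qquad x_i=(h_{ii}E_{ii}+B_{ii})t_i,\qquad y_j=(E_{jj}g_{jj}+C_{jj})/\theta_j .$$
The system then says exactly that $\mathbf HE\mathbf G+B\mathbf G+\mathbf HC$ is diagonal.

By Lemma 4, the real solutions form a line, on which $x_1/z_1=h_{11}$. This line is defined over $\mathbb K$, so $h_{11}\in\mathbb K$. Lemma 3 now yields
$$h_{11}J\preceq h_{12}V\sim h_{12}V_2 .$$

Let $J^*$ be a fresh copy of $J$, with revealed message $W^*$. The interference $h_{12}\mathbf X_2$ is an independent summand of $\mathbf s_1$, and it absorbs $h_{11}J^*$. So, given $W^*$, adding $h_{11}J^*$ changes neither $\mathsf h(\mathbf s_1)$ nor $\mathsf h(\mathbf s_1|W_1)$. Writing $\mathsf i$ for normalized mutual information, we get
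$$d_1=\mathsf i(W_1;\mathbf s_1+h_{11}J^*\mid W^*)\le\mathsf i(W_1;\mathbf X_1+J^*\mid W^*).$$
The right side equals $\mathsf i(W_1;\mathbf X_1-(g_{11}/g_{21})\mathbf X_2\mid W_2)$. This is zero by secrecy, because $\mathbf s_{-1}$ determines both the linear combination and $W_2$. We have contradicted $d_1=1/3$, and Theorem 2 follows. ∎

## VII. Conclusion

For generic fixed gains, the secrecy requirement stated in [1] allows $1/3$ secure degree of freedom per user exactly when there are at most four users. In large networks it allows at least $1/(1+\pi)-o(1)$ per user, without external helpers.

We have not determined $D_\Sigma$ for $K\ge5$, and our converse does not show that the gap below $K/3$ is proportional to $K$. Whether $D_\Sigma/K$ tends to $1/(1+\pi)$ is open. The curves for large $K$ come from an existence argument, and we make no claim at finite SNR.
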